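\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}[lemma]{Observation}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\jobs}{\mathcal{J}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\prob}{\textup{\texttt{WSPS}}}

\begin{document}

\title{\textbf{Shared processor scheduling: an FPTAS and NP-hardness\\ for a single shared processor}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider divisible jobs with arbitrary weights, each of which runs on its own private processor and may use a single shared processor at the same time. The objective is to maximize the total weighted overlap. Dereniowski and Kubiak gave a $\frac12$-approximation algorithm for this problem, later raised the ratio to $\frac58$, and left its complexity open. We give a fully polynomial-time approximation scheme: a $(1-\varepsilon)$-approximate schedule for $n$ jobs can be found with $O(n\log n+n\varepsilon^{-3}\log(2/\varepsilon))$ arithmetic operations. We also prove that the problem is NP-hard in the ordinary sense, so the loss of $\varepsilon$ cannot be avoided in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
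\end{abstract}

\section{Introduction}

A subcontractor with one processor serves $n$ agents. Agent $j$ needs $p_j$ units of work done and has a private processor on which to do it. The work is divisible, so each unit of time during which the subcontractor works alongside the private processor lets the agent finish one unit earlier. The agent pays $w_j$ for each such unit. The subcontractor can help only one agent at a time, and must decide whom to help, in what order and for how long, so as to collect as much as possible.

Once the agents to be helped and their order are chosen, the durations follow from a simple recurrence. The difficulty lies in the choice. A job with a large weight should be served early, while much of it remains, but this takes time away from short jobs, which cannot wait. Dereniowski and Kubiak~\cite{DK18} showed how to collect half of the optimal payoff in time $O(n\log n)$, and later~\cite{DK20} how to collect $5/8$ of it. To our knowledge no better ratio has been obtained, and both papers ask for the complexity of the problem.

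We prove two results for a single shared processor and arbitrary weights. First, for each $\varepsilon\in(0,1)$, a fraction $1-\varepsilon$ of the optimal payoff can be obtained with $O(n\log n+n\varepsilon^{-3}\log(2/\varepsilon))$ arithmetic operations (Theorem~\ref{thm:fptas}). Thus every fixed ratio below one is achievable within the asymptotic running time of the $1/2$-approximation algorithm. Second, finding the optimum is NP-hard when the numbers are encoded in binary (Theorem~\ref{thm:hard}). The hardness extends to any fixed number of identical shared processors, with each job using at most one of them (Corollary~\ref{cor:fixed}). This answers another question of~\cite{DK18}.

\medskip
Section~\ref{sec:related} reviews earlier results and the ideas that we borrow, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:preliminaries} expresses the objective in terms of job sequences and derives some properties of optimal ones. The approximation scheme is given in Section~\ref{sec:fptas}. It rests on the fact that, after rounding, the next job can always be taken from the $O(\log(2/\varepsilon))$ heaviest jobs that are still long enough to be served. Section~\ref{sec:hard} proves NP-hardness by perturbing an easy instance twice. Section~\ref{sec:open} lists the questions that remain.

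\section{Related work}\label{sec:related}

The model is due to Vairaktarakis and Aydinliyim~\cite{VA07}. They proved that, for equal weights and no preemption on the shared processor, it is optimal to serve the jobs from the shortest to the longest. Hezarkhani and Kubiak~\cite{HK15} showed that preemption does not help in this case. Both papers also address the coordination of self-interested agents, which we do not consider.

Dereniowski and Kubiak~\cite{DK17} studied weighted jobs on $m$ shared processors. They proved strong NP-hardness when $m$ is part of the input, and showed that some optimal schedule is \emph{synchronized}: a job that uses a shared processor finishes there and on its private processor simultaneously. For one shared processor, their paper~\cite{DK18} contains the $1/2$-approximation algorithm and solves the \emph{antithetical} instances, in which $p_i\le p_j$ implies $w_i\ge w_j$. In~\cite{DK20} they let a job use several shared processors at once, and obtain the ratio $\frac12+\frac1{4(m+1)}$ from a minimum-cost flow. For $m=1$ this is a $5/8$-approximation for our problem.

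We rely on the synchronization theorem of~\cite{DK17}. The bilinear form of the objective, the duality between processing times and weights, and the calculation for exchanging adjacent jobs also come from~\cite{DK17}. Our dynamic program remembers which members of a short, changing list have been used; a device of this kind was applied by Balas~\cite{Balas99} to traveling salesman problems with restricted orders. Our reduction ends with a quadratic function of half-product type. Minimizing such functions is NP-hard, see Badics and Boros~\cite{BB98}, and our task is to realize one on a single shared processor.

\section{Problem formulation}\label{sec:problem}

We use the model of~\cite{DK18}. An instance is a set $\jobs$ of $n$ jobs, where job $j$ has a processing time $p_j$ and a weight $w_j$. These are positive integers written in binary. (Rational data can be scaled, and jobs with $p_jw_j=0$ can be ignored.) Job $j$ has access to a private processor $\cP_j$ and to the shared processor $\cM$.

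A \emph{feasible schedule} $\cS$ gives each job $j$ an interval $(0,C_j)$ on $\cP_j$ and finitely many open intervals on $\cM$, possibly none. The lengths of all intervals of $j$ add up to $p_j$, and no two intervals on $\cM$ intersect. The \emph{overlap} $o_j$ is the total time during which $j$ runs on both processors, and the \emph{total weighted overlap} is
\[\varSigma(\cS)=\sum_{j\in\jobs}w_jo_j .\]
The \emph{Weighted Single-Processor Scheduling} problem ($\prob$) asks for a feasible schedule that maximizes $\varSigma(\cS)$. The maximum is denoted by $\opt$.

\section{Preliminaries}\label{sec:preliminaries}

All schedules that we construct have the following form.

\begin{observation}\label{obs:feasible}
Let $j_1,\ldots,j_k$ be distinct jobs and let $0=c_0<c_1<\cdots<c_k$ satisfy $2c_i-c_{i-1}\le p_{j_i}$ for each $i$. Then there is a feasible schedule with total weighted overlap $\sum_{i}w_{j_i}(c_i-c_{i-1})$.
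\end{observation}
\begin{proof}
Run $j_i$ on $\cM$ in $(c_{i-1},c_i)$ and do all remaining work privately. The job $j_i$ leaves its private processor at time $p_{j_i}-(c_i-c_{i-1})\ge c_i$, so its overlap is $c_i-c_{i-1}$.
\end{proof}

A \emph{sequence} is a list $\sigma=(j_1,\ldots,j_k)$ of distinct jobs, not necessarily all of them. We set $t_0=0$, $d_k=0$ and, for $i\in\{1,\ldots,k\}$,
\begin{equation}\label{eq:rec}
t_i=\frac{t_{i-1}+p_{j_i}}2,\qquad x_i=t_i-t_{i-1},\qquad
d_{i-1}=\frac{d_i+w_{j_i}}2,\qquad y_i=d_{i-1}-d_i .
\end{equation}
Hence
\begin{equation}\label{eq:pw}
p_{j_i}=t_i+x_i=t_{i-1}+2x_i\qquad\text{and}\qquad w_{j_i}=d_{i-1}+y_i=d_i+2y_i .
\end{equation}
Let
\[T(\sigma)=t_k=\sum_{i=1}^k\frac{p_{j_i}}{2^{k-i+1}},\qquad D(\sigma)=d_0=\sum_{i=1}^k\frac{w_{j_i}}{2^{i}}.\]
The \emph{value} of $\sigma$ is
\begin{equation}\label{eq:value}
V(\sigma)=\sum_{i}w_{j_i}x_i=\sum_i\frac{p_{j_i}w_{j_i}}2-\sum_{h<i}\frac{p_{j_h}w_{j_i}}{2^{i-h+1}}=\sum_i p_{j_i}y_i ,
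\end{equation}
where the equalities follow by unrolling~\eqref{eq:rec}.

We call $\sigma$ \emph{synchronized} if $x_i>0$ for each $i$. Such a sequence describes the schedule of Observation~\ref{obs:feasible} with $c_i=t_i$, whose total weighted overlap is $V(\sigma)$. In this notation the synchronization theorem reads as follows.

\begin{theorem}[\cite{DK17}; see also {\cite[Section~4]{DK18}}]\label{thm:sync}
$\opt$ equals the maximum of $V(\sigma)$ over all synchronized sequences $\sigma$.
\end{theorem}

A sequence is \emph{optimal} if it is synchronized and has value $\opt$.

We next record how the value changes when a sequence is modified. By~\eqref{eq:value}, a concatenation of disjoint sequences satisfies
\begin{equation}\label{eq:concat}
V(\sigma_1\cdots\sigma_r)=\sum_{b}V(\sigma_b)-\sum_{b<c}2^{-n_{bc}}\,T(\sigma_b)D(\sigma_c),
\end{equation}
where $n_{bc}$ is the number of jobs lying strictly between $\sigma_b$ and $\sigma_c$. In particular, for sequences $\alpha,\rho$ with $t=T(\alpha)$ and $d=D(\rho)$, and for further jobs $j,j'$,
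\begin{align}
V(\alpha j\rho)-V(\alpha\rho)&=\tfrac12(p_j-t)(w_j-d),\label{eq:insert}\\
V(\alpha j'j\rho)-V(\alpha jj'\rho)&=\tfrac14\bigl((p_j-t)(w_{j'}-d)-(p_{j'}-t)(w_j-d)\bigr).\label{eq:swap}
\end{align}
The next observation is immediate from \eqref{eq:rec}, \eqref{eq:pw} and~\eqref{eq:insert}.

\begin{observation}\label{obs:delete}
Deleting $j_i$ from a sequence changes its value by $-2x_iy_i$. For $h>i$, the deletion adds $x_i/2^{h-i}$ to $x_h$ and preserves $y_h$. For $h<i$, it adds $y_i/2^{i-h}$ to $y_h$ and preserves $x_h$. \qed
\end{observation}

A modified sequence need not be synchronized, and then it does not describe a schedule. The following lemma lets us use such sequences in exchange arguments.

\begin{lemma}\label{lem:split}
Let $\sigma=(j_1,\ldots,j_k)$ and $h\in\{0,\ldots,k\}$. If $x_i\ge0$ for all $i\le h$ and $y_i\ge0$ for all $i>h$, then $V(\sigma)\le\opt$.
\end{lemma}
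\begin{proof}
We use induction on $k$. If $\sigma$ is synchronized (in particular, if it is empty), there is nothing to prove. Otherwise delete a job $j_i$ with $x_i\le0$ and apply Observation~\ref{obs:delete}. If $i\le h$, then $x_i=0$, so the value, all remaining $x$'s and $y_{h+1},\ldots,y_k$ are preserved. If $i>h$, then $y_i\ge0$, so neither the value nor any remaining $y$ decreases, and $x_1,\ldots,x_h$ are preserved. In both cases the shorter sequence satisfies the hypothesis and has value at least $V(\sigma)$.
\end{proof}

The first assertion of part~\ref{it:y} below is also observed in~\cite{DK17}.

\begin{lemma}\label{lem:structure}
Let $\sigma=(j_1,\ldots,j_k)$ be an optimal sequence.
\begin{enumerate}[label={\normalfont(\roman*)}]
\item\label{it:y} We have $y_i\ge0$ for each $i$. If $\sigma$ is a shortest optimal sequence, then $y_i>0$ for each $i$.
\item\label{it:quadrant} If $p_j>t_i$ and $w_j>d_i$ for some $i\in\{0,\ldots,k\}$, then the job $j$ belongs to $\sigma$.
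\item\label{it:tie} If $\sigma$ is a shortest optimal sequence, $h<i$ and $w_{j_h}=w_{j_i}$, then $p_{j_h}\le p_{j_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Observation~\ref{obs:delete}, deleting $j_i$ leaves a synchronized sequence of value $\opt-2x_iy_i$. Since $x_i>0$, this proves~\ref{it:y}.

Suppose that the job $j$ in~\ref{it:quadrant} is missing, and insert it after the first $i$ jobs. By~\eqref{eq:insert} the new value exceeds $\opt$. However, the first $i+1$ jobs of the new sequence have positive $x$'s, and the others keep their non-negative $y$'s. This contradicts Lemma~\ref{lem:split}.

In~\ref{it:tie} we have $d_h>d_i$ by~\ref{it:y}, and hence $y_h<y_i$ by~\eqref{eq:pw}. Exchanging $j_h$ and $j_i$ preserves the weight in each position, and thus all $y$'s. By~\eqref{eq:value} it changes the value by $(p_{j_h}-p_{j_i})(y_i-y_h)$, and by Lemma~\ref{lem:split} this change is not positive.
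\end{proof}

\section{A fully polynomial-time approximation scheme}\label{sec:fptas}

Fix $\varepsilon\in(0,1)$ and let
\[K=\lceil\log_2(10/\varepsilon)\rceil,\qquad \delta=2^{1-K}\le\min\{\varepsilon/5,\,1/8\}.\]
The \emph{grid} consists of $0$ and all numbers $a2^e$, where $a$ and $e$ are integers and $2^{K-1}\le a<2^K$. A positive grid point $\tau=a2^e$ is followed by the grid point $\tau^+=(a+1)2^e$, and
\begin{equation}\label{eq:grid}
2^{-K}\tau^+\le\tau^+-\tau\le\delta\tau .
\end{equation}
The open interval $(\tau,\tau^+)$ is called a \emph{slot}. The \emph{rounded instance} is obtained by rounding each processing time and each weight down to the grid. Let $\opt'$ be its optimum.

\begin{lemma}\label{lem:round}
We have $\opt'\ge\opt/(1+\delta)^2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:grid}, rounding divides each number by at most $1+\delta$. Take an optimal sequence of the original instance, with its times $t_i$, and apply Observation~\ref{obs:feasible} to the rounded instance with $c_i=t_i/(1+\delta)$.
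\end{proof}

For the rest of this section, $p_j$ and $w_j$ denote the rounded numbers. We order the jobs by non-increasing weight, breaking ties by non-decreasing processing time and then by index. We write $j\prec j'$, and say that $j$ has \emph{higher priority}, if $j$ comes before $j'$ in this order.

For $\tau\ge0$, let $L(\tau)$ consist of the $2K+1$ jobs of highest priority among those with $p_j>\tau$, or of all such jobs if there are fewer. As $\tau$ grows, jobs only drop out of the competition. Therefore
\begin{equation}\label{eq:persist}
j\in L(\tau)\ \text{ and }\ \tau\le\tau'<p_j\quad\text{imply}\quad j\in L(\tau').
\end{equation}

A \emph{move} is a triple $(\tau,j,\tau')$, where $\tau<\tau'$ are grid points, such that
\begin{enumerate}[label={\normalfont(M\arabic*)},leftmargin=1.5cm]
\item\label{it:fit} $|2\tau'-\tau-p_j|\le3\delta p_j$, and
\item\label{it:list} $j\in L(\tau)$.
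\end{enumerate}
The \emph{profit} of the move is $w_j(\tau'-\tau)$. A \emph{plan} is a list of moves
\[(\tau_0,j_1,\tau_1),\ (\tau_1,j_2,\tau_2),\ \ldots,\ (\tau_{\ell-1},j_\ell,\tau_\ell)\]
in which $\tau_0=0$ and the jobs are distinct. Its profit is the sum of the profits of its moves. The main step is to show that restricting the choice of jobs by~\ref{it:list} loses nothing.

\begin{lemma}\label{lem:plan}
There is a plan with profit at least $\opt'$.
\end{lemma}
\begin{proof}
Let $\sigma=(j_1,\ldots,j_k)$ be a shortest optimal sequence of the rounded instance. We may assume that jobs with equal processing times and equal weights appear in $\sigma$ in the order of their indices. By Lemma~\ref{lem:structure}\ref{it:tie},
\begin{equation}\label{eq:later}
h>i\ \text{ and }\ j_h\prec j_i\quad\text{imply}\quad w_{j_h}>w_{j_i}.
\end{equation}
Let $I_i=(t_{i-1},t_i)$. Each slot that intersects $(0,t_k)$ is given an \emph{owner}: the job $j_i$ of highest priority among those for which $I_i$ intersects the slot.

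The slots intersecting $I_i$ are consecutive, and $j_i$ owns all of them except possibly a slot containing $t_{i-1}$ and a slot containing $t_i$. Suppose that $j_i$ owns at least one slot. Then its slots are consecutive and stretch from a grid point $a_i$ to a grid point $b_i$, where $a_i$ is $t_{i-1}$ rounded up or down to the grid, and $b_i$ is $t_i$ rounded up or down. In particular, $j_1$ owns all slots near zero and $a_1=0$. Since $2t_i-t_{i-1}=p_{j_i}$ and $t_{i-1}<t_i<p_{j_i}$, inequality~\eqref{eq:grid} gives
\[|2b_i-a_i-p_{j_i}|\le2\delta t_i+\delta t_{i-1}\le3\delta p_{j_i}.\]
Thus the triples $(a_i,j_i,b_i)$, taken over the jobs that own a slot, satisfy~\ref{it:fit}. Their intervals follow one another without gaps, starting at $0$. The owner of a slot is at least as heavy as any job that runs in that slot under $\sigma$, so the total profit of the triples is at least $V(\sigma)=\opt'$.

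It remains to verify~\ref{it:list}. We prove that
\begin{equation}\label{eq:owner}
\text{if $j_i$ owns the slot $(\tau,\tau^+)$, then $j_i\in L(\tau)$.}
\end{equation}
This gives~\ref{it:list} on taking $\tau=a_i$ when $a_i>0$. For $j_1$ we take a slot contained in $I_1$ with $\tau<\min_jp_j$, so that $L(\tau)=L(0)$.

Let $j_i$ own $(\tau,\tau^+)$. Then $t_{i-1}<\tau^+$ and $\tau<t_i<p_{j_i}$. It therefore suffices to show that the set
\[A=\{j\in\jobs: j\prec j_i\text{ and }p_j>\tau\}\]
has at most $2K$ elements. Each $j\in A$ satisfies $p_j\ge\tau^+>t_{i-1}$, because $p_j$ is a grid point. It also satisfies $w_j\ge w_{j_i}=d_{i-1}+y_i>d_{i-1}$, by Lemma~\ref{lem:structure}\ref{it:y}. Hence, by Lemma~\ref{lem:structure}\ref{it:quadrant}, all jobs of $A$ belong to $\sigma$. We count those before $j_i$ and those after $j_i$ separately.

\medskip
\emph{Jobs before $j_i$.} Let $j_h\in A$ with $h<i$. The interval $I_h$ does not intersect the slot, as otherwise $j_i$ would not be its owner. Thus $t_h\le\tau$. Together with \eqref{eq:grid}, \eqref{eq:rec} and $p_{j_h}\ge\tau^+$, this gives
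\[2^{-K}\tau^+\le\tau^+-t_h\le\tfrac12(\tau^+-t_{h-1}).\]
The numbers $\tau^+-t_0,\tau^+-t_1,\ldots$ start at $\tau^+$ and decrease. Each job under consideration at least halves the current number and leaves it no smaller than $2^{-K}\tau^+$. So there are at most $K$ such jobs.

\medskip
\emph{Jobs after $j_i$.} Let $\omega=w_{j_i}$ and let $j_h\in A$ with $h>i$. Weights are grid points, so $w_{j_h}\ge\omega^+$ by~\eqref{eq:later}. Moreover, $d_{h-1}\le d_i<\omega$, since all $y$'s are positive. Therefore
\[2^{-K}\omega^+\le\omega^+-d_{h-1}\le\tfrac12(\omega^+-d_h).\]
The numbers $\omega^+-d_k,\omega^+-d_{k-1},\ldots$ start at $\omega^+$ and decrease, and the same argument shows that there are at most $K$ such jobs.

\medskip
Hence $|A|\le2K$, which proves~\eqref{eq:owner} and the lemma.
\end{proof}

In the running times below, comparisons, binary shifts and rounding a number to its $K$ leading bits count as arithmetic operations. The lengths of all numbers involved are polynomial in $K$ and the input size.

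\begin{lemma}\label{lem:dp}
A plan of maximum profit can be found with $O(n\log n+nK8^K)$ arithmetic operations.
\end{lemma}
\begin{proof}
A move $(\tau,j,\tau')$ has $0\le\tau<p_j$, so~\ref{it:fit} and $\delta\le1/8$ give $p_j/4\le\tau'\le2p_j$. Thus a plan uses only points of the set $\Gamma$ consisting of $0$ and the grid points in $\bigcup_j[p_j/4,2p_j]$. Note that $|\Gamma|=O(n2^K)$.

Form a directed graph with a node $(\tau,X)$ for each $\tau\in\Gamma$ and $X\subseteq L(\tau)$. For each node $(\tau,X)$ and each move $(\tau,j,\tau')$ with $j\notin X$, add the arc
\[(\tau,X)\longrightarrow\bigl(\tau',\,(X\cup\{j\})\cap L(\tau')\bigr),\]
whose length is the profit of the move. The graph is acyclic because $\tau<\tau'$.

We claim that when a path from $(0,\emptyset)$ reaches $(\tau,X)$, the set $X$ consists exactly of the jobs of $L(\tau)$ used on the path. This is clear for the empty path. Suppose that it holds at $(\tau,X)$, and extend the path by a move $(\tau,j,\tau')$. A previously used job that lies in $L(\tau')$ has processing time greater than $\tau$, and it was in $L(\tau'')$ for some $\tau''\le\tau$. By~\eqref{eq:persist} it lies in $L(\tau)$, and hence in $X$. So the used jobs in $L(\tau')$ are exactly those in $(X\cup\{j\})\cap L(\tau')$, as claimed.

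By the claim, the condition $j\notin X$ says precisely that $j$ has not been used. The paths from $(0,\emptyset)$ therefore correspond to the plans, and a longest path gives a plan of maximum profit.

After sorting the jobs by processing time, we build $\Gamma$ and all lists $L(\tau)$ in one sweep from right to left, with $O(K)$ operations per job and per point. For given $\tau$ and $j$, condition~\ref{it:fit} confines $\tau'$ to an interval of length $3\delta p_j$. By~\eqref{eq:grid}, the grid points in this interval are at least $2^{-K}p_j/4=\delta p_j/8$ apart, so there are at most $25$ of them. Hence $O(nK2^K)$ moves start in $\Gamma$, and each yields $O(4^K)$ arcs. We store $X$ as a bit mask over $L(\tau)$. For a fixed move, the head of the arc for $X$ is obtained in $O(1)$ operations from the head for $X$ with one element removed. The graph thus has size $O(nK8^K)$ and can be built within the same bound. A longest path in an acyclic graph is found in linear time.
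\end{proof}

\begin{theorem}\label{thm:fptas}
For every instance of $\prob$ with $n$ jobs and every $\varepsilon\in(0,1)$, a feasible schedule $\cS$ with $\varSigma(\cS)\ge(1-\varepsilon)\opt$ can be computed with
\[O\bigl(n\log n+n\varepsilon^{-3}\log(2/\varepsilon)\bigr)\]
arithmetic operations on numbers of polynomial length. In particular, $\prob$ has a fully polynomial-time approximation scheme.
\end{theorem}
\begin{proof}
Round the instance and compute a plan $(\tau_{i-1},j_i,\tau_i)_{i=1}^{\ell}$ of maximum profit. Let $c_i=\tau_i/(1+3\delta)$. By~\ref{it:fit}, $2c_i-c_{i-1}\le p_{j_i}$. The original processing times and weights are at least the rounded ones. Hence Observation~\ref{obs:feasible} yields a feasible schedule $\cS$ for the original instance, and by Lemmas~\ref{lem:round} and~\ref{lem:plan},
\[\varSigma(\cS)\ge\frac{\opt'}{1+3\delta}\ge\frac{\opt}{(1+\delta)^2(1+3\delta)}\ge(1-5\delta)\opt\ge(1-\varepsilon)\opt .\]
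The running time follows from Lemma~\ref{lem:dp}, because $2^K<20/\varepsilon$.
\end{proof}

\section{NP-hardness}\label{sec:hard}

We reduce from \textsc{Partition}, which is NP-complete~\cite{Karp72}. Given positive integers $a_1,\ldots,a_r$, it asks whether $\sum_bs_ba_b=0$ for some $s\in\{-1,1\}^r$.

We construct three instances on the same $n=4r$ jobs, which are divided into \emph{blocks} $\jobs_1,\ldots,\jobs_r$ of four jobs each. The first instance forces the order of the blocks. A perturbation of it leaves just two orders in each block, one being the reverse of the other. A second, much smaller perturbation makes these $r$ binary choices interact.

It is convenient to apply the notation of Section~\ref{sec:preliminaries} to arbitrary real vectors. For vectors $u,v$ of equal length, we write $x(u)$, $T(u)$, $y(v)$, $D(v)$ and $V(u,v)$ for the quantities obtained with $u$ as the list of processing times and $v$ as the list of weights. The first four are linear, $V(u,v)=x(u)\cdot v=u\cdot y(v)$ is bilinear, and the identity~\eqref{eq:concat} remains valid. If $\bar u$ denotes $u$ written backwards, then~\eqref{eq:rec} gives
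\begin{equation}\label{eq:reverse}
D(u)=T(\bar u)\qquad\text{and}\qquad y(u)=\overline{x(\bar u)} .
\end{equation}
For a vector $u$ indexed by jobs and a sequence $\sigma=(j_1,\ldots,j_k)$, let $u_\sigma=(u_{j_1},\ldots,u_{j_k})$.

\begin{lemma}\label{lem:perturb}
Let $(p,w)$ be an instance with $n$ jobs in which every optimal sequence contains all jobs. Let $u,v\in\mathbb Z^{\jobs}$, let $B$ be the largest absolute value of an entry of $p$, $w$, $u$ or $v$, and let $N=2^{n+3}nB^2$. Define
\[V_1(\sigma)=V(p_\sigma,v_\sigma)+V(u_\sigma,w_\sigma),\qquad V_2(\sigma)=V(u_\sigma,v_\sigma).\]
Then $(Np+u,Nw+v)$ has positive entries, and its optimal sequences are exactly those that lexicographically maximize $(V_1,V_2)$ among the optimal sequences of $(p,w)$.
\end{lemma}
\begin{proof}
Positivity follows from $N>B$. Let $V_0(\sigma)=V(p_\sigma,w_\sigma)$. The value of $\sigma$ in the new instance is
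\begin{equation}\label{eq:expand}
N^2V_0(\sigma)+NV_1(\sigma)+V_2(\sigma).
\end{equation}
The entries of $x(p_\sigma)$ and $x(u_\sigma)$ are integer multiples of $2^{-n}$ of absolute value at most $B$. Thus $V_0$, $V_1$ and $V_2$ are integer multiples of $2^{-n}$, with $|V_1|\le2nB^2$ and $|V_2|\le nB^2$. Since
\[N^22^{-n}=8NnB^2>4NnB^2+2nB^2\qquad\text{and}\qquad N2^{-n}>2nB^2,\]
comparing sequences by~\eqref{eq:expand} is the same as comparing $(V_0,V_1,V_2)$ lexicographically.

As $N2^{-n}>B$, each non-zero entry of $x(p_\sigma)$ has the same sign as the corresponding entry of $x(Np_\sigma+u_\sigma)$. So the optimal sequences of $(p,w)$ are synchronized in the new instance. Conversely, let $\sigma$ be synchronized in the new instance. Then $x(p_\sigma)\ge0$. By Observation~\ref{obs:delete}, deleting the jobs at which $x(p_\sigma)$ vanishes leaves a synchronized sequence of $(p,w)$ with value $V_0(\sigma)$. If a job was deleted, this sequence is not optimal, by assumption. Hence, among the synchronized sequences of the new instance, $V_0$ is maximized exactly by the optimal sequences of $(p,w)$. The lemma now follows from Theorem~\ref{thm:sync}.
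\end{proof}

In the first instance, $\cI_0$, each job $j\in\jobs_b$ has
\[p_j=15b+1\qquad\text{and}\qquad w_j=15(r-b)+16 .\]
A \emph{block sequence} lists all jobs of $\jobs_1$, then all jobs of $\jobs_2$, and so on up to $\jobs_r$. By induction over the blocks, in such a sequence $t=15(b-1)$ just before $\jobs_b$ and $d=15(r-b)$ just after it, and within each block
\begin{equation}\label{eq:base}
x=(8,4,2,1)\qquad\text{and}\qquad y=(1,2,4,8).
\end{equation}
The instance $\cI_0$ is antithetical, so block sequences are optimal by~\cite{DK18}. We also need the converse, and we prove both directions.

\begin{lemma}\label{lem:I0}
The optimal sequences of $\cI_0$ are exactly the block sequences.
\end{lemma}
\begin{proof}
Let $\sigma$ be optimal. Suppose that $\sigma=\alpha jj'\rho$, where $j$ belongs to a later block than $j'$, and let $t=T(\alpha)$ and $d=D(\rho)$. In $\sigma$ all $x$'s are positive and all $y$'s are non-negative, so
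\[p_j-t>p_{j'}-t>0\qquad\text{and}\qquad w_{j'}-d>w_j-d\ge0 .\]
By~\eqref{eq:swap}, the value of $\alpha j'j\rho$ exceeds $\opt$. In this sequence the jobs of $\alpha j'$ have positive $x$'s and the jobs of $j\rho$ have non-negative $y$'s, which contradicts Lemma~\ref{lem:split}. Hence the block numbers do not decrease along $\sigma$.

Now let $j\in\jobs_b$, and let $i$ be the number of jobs of $\sigma$ in $\jobs_1\cup\cdots\cup\jobs_b$. The first $i$ jobs have processing times at most $p_j$, and the others have weights at most $w_j$. By~\eqref{eq:rec}, $t_i<p_j$ and $d_i<w_j$, so $j$ belongs to $\sigma$ by Lemma~\ref{lem:structure}\ref{it:quadrant}. Thus $\sigma$ is a block sequence. All block sequences are synchronized and have the same value, so all of them are optimal.
\end{proof}

The second instance is built from the vector
\[g=(2,\,1,\,-13,\,6).\]
Fix a \emph{reference order} of the jobs in each block, and let $u\in\mathbb Z^{\jobs}$ read $g$ on every block in this order. Let $\cI_1=(Qp+u,Qw+u)$, where $Q$ is the multiplier $N$ that Lemma~\ref{lem:perturb} gives for $\cI_0$ and $v=u$. For $s\in\{-1,1\}^r$, let $\sigma_s$ be the block sequence that lists $\jobs_b$ in the reference order if $s_b=1$, and in the reverse order if $s_b=-1$.

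We use the following values, which are computed directly from~\eqref{eq:rec} and~\eqref{eq:value}. The first two rows are those of $g$ and $\bar g$.
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c|c}
f & x(f) & T(f) & D(f) & V(f,f)\\ \hline
(2,1,-13,6) & (1,0,-7,6) & 0 & 0 & 129\\
(6,-13,1,2) & (3,-8,3,2) & 0 & 0 & 129\\
(2,-13,1,6) & (1,-7,7/2,17/4) & 7/4 & -7/4 & 122\\
(6,1,-13,2) & (3,-1,-15/2,15/4) & -7/4 & 7/4 & 122
\end{array}
\end{equation}

\begin{lemma}\label{lem:I1}
The optimal sequences of $\cI_1$ are exactly the sequences $\sigma_s$, $s\in\{-1,1\}^r$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:perturb} and~\ref{lem:I0}, we have to maximize $(V_1,V_2)$ over the block sequences. Suppose that $u_\sigma$ reads $(f_1,f_2,f_3,f_4)$ on some block. By~\eqref{eq:base}, this block contributes $9f_1+6f_2+6f_3+9f_4$ to $V_1$. Hence $V_1$ is maximized exactly when, in every block, the two largest entries $2$ and $6$ occupy the end positions. This means that each block reads one of the four vectors in~\eqref{eq:table}.

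Consider such a sequence, and let $q$ be the number of blocks that read one of the last two vectors. In~\eqref{eq:concat} we have $n_{bc}=4(c-b-1)$, and the term for $b<c$ vanishes unless both blocks are among these $q$. Therefore
\[V_2\le129r-7q+q\Bigl(\frac74\Bigr)^2\sum_{i\ge0}16^{-i}=129r-\Bigl(7-\frac{49}{15}\Bigr)q ,\]
and $V_2=129r$ if $q=0$. So $V_2$ is maximized exactly when $q=0$.
\end{proof}

Since $T$ and $D$ vanish on both $g$ and $\bar g$, reversing a block of $\sigma_s$ has no effect on the other blocks in $\cI_1$. By linearity, \eqref{eq:base} and~\eqref{eq:table}, the $x$'s of the block $\jobs_b$ in $\sigma_s$ form the vector $x^{(s_b)}$, where
\[x^{(1)}=(8Q+1,\ 4Q,\ 2Q-7,\ Q+6),\qquad x^{(-1)}=(8Q+3,\ 4Q-8,\ 2Q+3,\ Q+2).\]
Likewise, by~\eqref{eq:reverse}, its $y$'s form the vector $y^{(s_b)}=\overline{x^{(-s_b)}}$.

The last perturbation should let a block influence the others without favoring either of its two orders. For this we use
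\[z=(2Q-2,\ 2-7Q,\ 7Q-2,\ 2-2Q).\]
Note that $\bar z=-z$ and $16\,T(z)=-7(2Q-2)+2(7Q-2)=10$. Thus
\begin{equation}\label{eq:Tz}
T(z)=\tfrac58\qquad\text{and}\qquad D(z)=-\tfrac58 .
\end{equation}
Moreover,
\begin{align*}
x^{(1)}\cdot z&=(2Q-2)(7Q-5)-(7Q-2)(2Q+7)=24-69Q,\\
x^{(-1)}\cdot z&=(2Q-2)(7Q+1)-(7Q-2)(2Q-11)=69Q-24 .
\end{align*}
Reversing both vectors gives $y^{(e)}\cdot(ez)=x^{(-e)}\cdot(-ez)$, and so
\begin{equation}\label{eq:neutral}
x^{(e)}\cdot(ez)=y^{(e)}\cdot(ez)=24-69Q\qquad\text{for both }e\in\{-1,1\}.
\end{equation}

Let $u',v'\in\mathbb Z^{\jobs}$ read, on the block $\jobs_b$ in the reference order,
\[16^{\,r-b}a_b\,z\qquad\text{and}\qquad -16^{\,b}a_b\,z,\]
respectively. Let $\cI_2$ be the instance that Lemma~\ref{lem:perturb} produces from $\cI_1$, $u'$ and $v'$. The lemma applies by Lemma~\ref{lem:I1}.

\begin{lemma}\label{lem:I2}
There is a number $C$, computable in polynomial time from $a_1,\ldots,a_r$, such that the optimum of $\cI_2$ equals
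\[C-\frac{25}{8}\,16^{r}\min_{s\in\{-1,1\}^r}\Bigl(\sum_{b=1}^rs_ba_b\Bigr)^2 .\]
\end{lemma}
\begin{proof}
We evaluate the three terms of~\eqref{eq:expand} at $\sigma_s$. By Lemma~\ref{lem:I1}, $V_0(\sigma_s)$ does not depend on $s$. In the order $\sigma_s$, the vectors $u'$ and $v'$ read $16^{r-b}a_bs_bz$ and $-16^ba_bs_bz$ on $\jobs_b$. By~\eqref{eq:neutral},
\[V_1(\sigma_s)=(24-69Q)\sum_b\bigl(16^{r-b}-16^b\bigr)a_b ,\]
which does not depend on $s$ either. Finally, by~\eqref{eq:concat} and~\eqref{eq:Tz},
\begin{align*}
V_2(\sigma_s)&=-16^r\,V(z,z)\sum_ba_b^2-\sum_{b<c}16^{-(c-b-1)}\Bigl(\frac58\,16^{r-b}a_bs_b\Bigr)\Bigl(\frac58\,16^{c}a_cs_c\Bigr)\\
&=-16^r\,V(z,z)\sum_ba_b^2-\frac{25}{4}\,16^r\sum_{b<c}s_bs_ca_ba_c\\
&=16^r\Bigl(\frac{25}8-V(z,z)\Bigr)\sum_ba_b^2-\frac{25}{8}\,16^r\Bigl(\sum_bs_ba_b\Bigr)^2 .
\end{align*}
Hence the value of $\sigma_s$ in $\cI_2$ is $C-\frac{25}{8}16^r(\sum_bs_ba_b)^2$, where $C$ does not depend on $s$. By Lemmas~\ref{lem:perturb} and~\ref{lem:I1}, the optimum of $\cI_2$ is the largest of these values.

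The number $Q$ has $O(r)$ bits, and each number in $\cI_2$ has $O(r+\log\max_ba_b)$ bits. So $\cI_2$ can be constructed in polynomial time, and $C$ is obtained by evaluating $\sigma_s$ for $s=(1,\ldots,1)$.
\end{proof}

\begin{theorem}\label{thm:hard}
Given an instance of $\prob$ and a rational number $C$, both encoded in binary, it is NP-complete to decide whether $\opt\ge C$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sync}, a synchronized sequence serves as a certificate, and it can be checked in polynomial time by~\eqref{eq:rec} and~\eqref{eq:value}. By Lemma~\ref{lem:I2}, the optimum of $\cI_2$ is at least $C$ if and only if the instance $a_1,\ldots,a_r$ of \textsc{Partition} has a solution.
\end{proof}

In the multi-processor problem of~\cite{DK17} there are $m$ identical shared processors, and each job is assigned to one of them, which is the only shared processor that it may use. The objective is again the total weighted overlap.

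\begin{corollary}\label{cor:fixed}
The multi-processor problem is NP-hard for every fixed $m\ge1$.
\end{corollary}
\begin{proof}
Take an instance of $\prob$ with largest number $B$, so that $\opt\le B^2$. Add $m-1$ \emph{large} jobs, each with processing time and weight $H=3B$. We show that the optimum on $m$ shared processors is $(m-1)H^2/2+\opt$. This value is attained by giving each large job its own shared processor.

For the upper bound, consider a processor to which $c\ge1$ large jobs are assigned, and take an optimal sequence for all jobs assigned to it. The sequence contains a large job, since $H^2/2>B^2$. As $H/2>B$, an original job directly after a large one would have $x<0$, and an original job directly before a large one would have $y<0$. Neither happens in an optimal sequence. So the sequence consists of large jobs, and its value is at most $(1-2^{-c})H^2\le(c+1)H^2/4$.

Let $q$ be the number of processors with no large job. Then $q\ge1$, and the total weighted overlap is at most
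\[\bigl((m-1)+(m-q)\bigr)\frac{H^2}4+q\,\opt=(m-1)\frac{H^2}2+\opt-(q-1)\Bigl(\frac{H^2}4-\opt\Bigr).\]
The bound follows because $H^2/4>\opt$.
\end{proof}

\section{Open problems and further research}\label{sec:open}

Our reduction uses exponentially large numbers, and we do not know whether $\prob$ can be solved in pseudo-polynomial time. Theorem~\ref{thm:fptas} does not settle this in the usual way: even for small integer data, the values of synchronized sequences can have denominators as large as $2^n$. For the same reason it does not by itself exclude strong NP-hardness. It would also be interesting to reduce the dependence on $\varepsilon$ in Theorem~\ref{thm:fptas}, and to extend the scheme to a fixed number of shared processors or to the multiprocessor jobs of~\cite{DK20}.

\end{document}
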